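# Deterministic Annealing on Separated Sub-Gaussian Clusters: A Sharp Temperature Window for Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic annealing smooths the k-means objective and splits centers that become unstable. It is widely credited with avoiding poor local minima, but its general theory guarantees only stationarity. We prove global optimality for the squared Euclidean distance with free center weights. The data may be any mixture of $k$ clusters that are $\sigma$-sub-Gaussian, in any dimension. Let $\alpha$ be the least cluster weight, $\Delta$ the least distance between cluster means, and $r$ the dimension of their affine hull. Suppose that the temperature $s$ lies between $2\sigma^2$ and $\Delta^2/\max\{2r,1/\alpha\}$, with a relative margin at both ends, and that $\Delta^2/s$ exceeds a constant depending only on that margin. Then there is exactly one stable state. It is the global minimizer of the smoothed problem, it has exactly $k$ centers, and an explicit annealing iteration converges to it from every start. All three constants in the window are optimal. An approximate version holds for samples of polynomial size and states with a bounded number of centers. We do not bound the running time.

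**Keywords:** clustering, k-means, deterministic annealing, expectation maximization, smoothing, global optimality, sub-Gaussian mixtures

## 1. Introduction

Center-based clustering represents a data set by a few points. Its standard formulation, the k-means problem, is nonsmooth and nonconvex. Teboulle (2007) showed that the main soft clustering methods remove the first difficulty by one device, which is to replace a minimum by a nonlinear mean, and that their limit points are stationary. This paper concerns the second difficulty.

### 1.1 Motivation

Deterministic annealing (DA) was designed to overcome nonconvexity (Rose et al., 1990; Rose, 1998; Ueda and Nakano, 1998). It uses log-sum-exp smoothing. In its mass-constrained form it also optimizes the weights of the centers, and it splits a center when the variance of its cluster in some direction exceeds the temperature. Teboulle (2007, Section 6.2) observed that the claim of global optimality at a well-chosen temperature had no proof. He also asked whether the quality of the output can be measured in terms of the data.

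Later work has mostly treated k-means and the Gaussian likelihood. Both have bad local optima even for well-separated clusters (Jin et al., 2016; Qian et al., 2020; Chen et al., 2020). Guarantees for expectation maximization (EM) with many components typically assume Gaussian data and a particular start. The start may be close to the truth (Kwon and Caramanis, 2020), or random with surplus centers (Dasgupta and Schulman, 2007; Zhou et al., 2025). On the line, a recent preprint excludes bad local optima of the Gaussian population likelihood with free weights (arXiv:2612.34252). Bayati et al. (2026) use the splitting criterion of DA to certify a given clustering against distribution shift.

To our knowledge, no earlier result shows that every state at which DA can stop is globally optimal for many clusters of unspecified shape in arbitrary dimension.

### 1.2 Main Contributions

Call a weighted set of centers *stable* if it is a fixed point of the soft update and no center can be split. Our main result, Theorem 9, concerns $\sigma$-sub-Gaussian clusters and the window

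$$2\sigma^2<s<\frac{\Delta^2}{\max\{2r,\,1/\alpha\}}.$$

With a fixed margin at both ends and $\Delta^2/s$ above a constant, the only stable state is the global minimizer, and it has exactly $k$ centers. The method is not told $k$, and the competing states may have any number of centers.

None of the three constants can be improved (Proposition 15). In particular, for many clusters of equal weight, the separation that guarantees such a temperature is $(2+o(1))\sigma\sqrt k$. For equal weights the centers also solve the original k-means problem up to an exponentially small error (Corollary 13).

Two further results need no separation. At temperatures above $2\sigma^2$, every stable state has substantial weight near the mean of any sub-Gaussian part of the data, whatever the other points are (Theorem 8). For spherical Gaussian clusters at $s=\sigma^2$, every stable state estimates the cluster mean of a point with mean squared error $O(\sigma^2k^{2/3}\log^{1/3}k)$ (Theorem 16).

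Sections 2 and 3 give the formulation and the algorithm. Section 4 proves two basic inequalities, and Section 5 proves the main theorem. Section 6 treats sharpness and the Gaussian case.

**Notations.** The norm is Euclidean, and $\preceq$ is the semidefinite order. We write $\mathrm{KL}$, $H$ and $I(\cdot\,;\cdot)$ for relative entropy, entropy and mutual information, with natural logarithms.

## 2. The Smoothed Clustering Problem with Free Weights

### 2.1 Formulation and Stable States

The data are a probability measure $\nu$ on $\mathbb R^n$ with $\int e^{t\|a\|}d\nu<\infty$ for all $t$. This includes every finite weighted data set. The k-means objective is

$$F(x^1,\dots,x^k)=\int\min_l\tfrac12\|x^l-a\|^2\,d\nu(a).$$

A *state* is a probability measure $\pi$ on $\mathbb R^n$, and its *centers* are the points of its support. At temperature $s>0$ put

$$\phi(a,x)=e^{-\|a-x\|^2/2s},\qquad p(a)=\int\phi(a,x)\,d\pi(x),\qquad F_s(\pi)=-s\int\log p\,d\nu .$$

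For finitely many centers this is objective (40) of Teboulle (2007), with the weights treated as variables. Define

$$V(x)=\int\frac{\phi(a,x)}{p(a)}\,d\nu(a),\qquad d\rho_x(a)=\frac{\phi(a,x)}{V(x)p(a)}\,d\nu(a).$$

The probability measure $\rho_x$ is the soft cluster of $x$. Let $c(x)$ be its mean and $\Sigma(x)$ its covariance.

**Definition 1** *A state is stable if every center $x$ satisfies $V(x)=1$, $c(x)=x$ and $\Sigma(x)\preceq sI$.*

The first two conditions say that the weights and positions are fixed by the EM update. The third is the criterion of Rose et al. (1990).

By rescaling, we take $s=1$ in all derivations unless $s$ is displayed. If $\pi$ gives mass at least $1/2$ to the ball of radius $M$ about the origin, then

$$\tfrac12e^{-(\|a\|+M)^2/2}\le p(a)\le1. \tag{1}$$

So $\phi(a,x)/p(a)$ grows at most exponentially in $a$. By dominated convergence, $F_s$, $V(x)$ and the moments of $\rho_x$ are continuous in $(\pi,x)$, for the weak topology on $\pi$. Also

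$$\nabla\log V(x)=c(x)-x,\qquad \nabla^2\log V(x)=\Sigma(x)-I. \tag{2}$$

We will use the convex function $\Lambda(a)=\log p(a)+\|a\|^2/2$, and the following classical criterion (Lindsay, 1983).

**Lemma 2** *If $V\le1$ everywhere, then $\pi$ minimizes $F_s$. Any other minimizer $\pi'$ is carried by $\{V=1\}$ and has $p'=p$ $\nu$-almost everywhere.*

**Proof.** By Jensen's inequality,

$$F_s(\pi')-F_s(\pi)=-\int\log(p'/p)\,d\nu\ge-\log\int V\,d\pi'\ge0 .$$

Equality forces $p'/p$ to be constant and $\int V\,d\pi'=1$. ■

### 2.2 Sub-Gaussian Clusters

**Definition 3** *A law $\nu_j$ with mean $\mu_j$ is $(\sigma,\delta)$-sub-Gaussian if, for $A\sim\nu_j$ and each unit vector $u$, one can write $\langle u,A-\mu_j\rangle=G+W$, possibly on a larger probability space, with*

$$\mathbb Ee^{tG}\le e^{\sigma^2t^2/2}\quad(t\in\mathbb R),\qquad \mathbb EW^2\le\delta^2 .$$

*When $\delta=0$ we call it $\sigma$-sub-Gaussian.*

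**Example 1** A Gaussian with covariance at most $\sigma^2I$ is $\sigma$-sub-Gaussian. So is any law on a ball of radius $\sigma$, and any product law on a cube of side $2\sigma$. The parameter $\delta$ accommodates samples from such laws; see the appendix.

For $\delta=0$ the next lemma is the usual transport inequality (Bobkov and Götze, 1999).

**Lemma 4** *Let $\nu_j$ be $(\sigma,\delta)$-sub-Gaussian, and let a law $\rho$ have density $f$ with respect to it. If $f\le1/q$, then*

$$\|\operatorname{mean}(\rho)-\mu_j\|\le\sigma\sqrt{2\,\mathrm{KL}(\rho\|\nu_j)}+\delta/\sqrt q .$$

*For $\delta=0$ the last term is absent and no bound on $f$ is needed.*

**Proof.** The variational formula for relative entropy gives $t\,\mathbb E[fG]\le\mathrm{KL}(\rho\|\nu_j)+\sigma^2t^2/2$. Optimize over $t>0$. Then add $\mathbb E[fW]\le\delta(\mathbb Ef^2)^{1/2}\le\delta/\sqrt q$ and maximize over $u$. ■

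## 3. The Annealing Algorithm and Its Limit Points

We specify the work done at one temperature. The starting state is arbitrary, so any cooling schedule may precede it.

**The DA Algorithm.** Start from a state with finitely many centers. At each iteration, treat all centers $x$ simultaneously as follows.

- Multiply the weight of $x$ by $V(x)$, and move $x$ to $c=c(x)$.
- Let $\lambda$ be the largest eigenvalue of $\Sigma(x)$, with unit eigenvector $u$. If $\lambda>s$, divide the weight equally between $c\pm tu$, where

$$t^2=3s^2(\lambda-s)/M_4,\qquad M_4=\int\langle u,a-c\rangle^4d\rho_x(a).$$

This is the scheme of Rose (1998) with an explicit splitting amplitude.

**Proposition 5** *The iterates are tight, and each weak limit point is stable. In particular, stable states exist.*

**Proof.** Set $t=0$ when there is no split. Since $M_4\ge\lambda^2$, we have $t\le1$. After one iteration, therefore, $\int\|x\|^2d\pi\le\int\|a\|^2d\nu+1$, which gives tightness.

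Let $\pi^+$ be the successor of $\pi$. The ratio $p^+(a)/p(a)$ is the average of

$$V(x)\,\frac{\phi(a,c)}{\phi(a,x)}\,e^{-t^2/2}\cosh\big(t\langle u,a-c\rangle\big)$$

under the law $\phi(a,x)\,d\pi(x)/p(a)$. Apply Jensen's inequality and integrate over $\nu$. Using $\log\cosh y\ge y^2/2-y^4/12$ and $\int V\,d\pi=1$, we get $F_s(\pi)-F_s(\pi^+)\ge\int\Gamma\,d\pi$, where

$$\Gamma=V\log V-V+1+V\left(\frac{\|c-x\|^2}{2}+\frac{3(\lambda-1)_+^2}{4\big(1+\int\|a-c\|^4d\rho_x\big)}\right).$$

The function $\Gamma$ is nonnegative and continuous in $(\pi,x)$. It vanishes exactly where the conditions of Definition 1 hold. Since $F_s\ge0$, the integrals $\int\Gamma\,d\pi$ tend to zero along the iterates. If $\Gamma$ were positive at a center of a limit state, these integrals would be bounded away from zero along the corresponding subsequence. ■

## 4. Stable States without Separation

Write $\nu=\sum_j\alpha_j\nu_j$, where $\alpha_j>0$ and $\nu_j$ is a law with mean $\mu_j$. Given a state, draw a label $J$ with probabilities $\alpha_j$, a point $A\sim\nu_J$, and a center $X$ from $\phi(A,x)\,d\pi(x)/p(A)$. Put $Z=A-\mu_J$, and let $\mathbb E_j$ denote expectation given $J=j$.

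Given $J=j$, the center has law $V_j\pi$, where $V_j(x)=\int\phi(a,x)p(a)^{-1}d\nu_j(a)$. For a stable state, $X\sim\pi$ and $\mathbb E[A\mid X]=X$, so $X$ is square integrable. The share of cluster $j$ in a center $x$ is then

$$\gamma_j(x)=\mathbb P(J=j\mid X=x)=\alpha_jV_j(x)\le1 .$$

The points of a cluster that choose $x$ are a biased sample of it. We measure the bias and the error by

$$b_j(x)=\mathbb E_j[Z\mid X=x],\qquad B_j^2=\mathbb E_j\|b_j(X)\|^2,\qquad Y_j^2=\mathbb E_j\|X-\mu_j\|^2 .$$

Put $\tau=2\sigma^2/s$. If $\delta>0$, we consider only states with at most $K$ centers and put $\kappa=\delta\sqrt K$. If $\delta=0$, all states are allowed and $\kappa=0$.

The first lemma combines the information bound on selection bias (Russo and Zou, 2016) with the symmetrized-entropy identity for Gibbs distributions (Aminian et al., 2021).

**Lemma 6** *If $\pi$ is stable and $\nu_j$ is $(\sigma,\delta)$-sub-Gaussian, then $D_j:=\mathbb E_j\langle X,Z\rangle\ge0$ and*

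$$B_j\le\sqrt{\tau D_j}+\kappa,\qquad B_j\le\tau Y_j+2\kappa. \tag{3}$$

**Proof.** Given $J=j$ and $X=x$, the point has law $\rho_{x,j}=f_x\nu_j$, where $\log f_x(a)=\langle x,a\rangle-\Lambda(a)+\text{const}(x)$. Since $\int\log f_x\,d\nu_j\le0$,

$$\mathrm{KL}(\rho_{x,j}\|\nu_j)\le\int\log f_x\,d(\rho_{x,j}-\nu_j)=\langle x,b_j(x)\rangle-\int\Lambda\,d(\rho_{x,j}-\nu_j).$$

The last integral averages to zero over $X$. Thus $\mathbb E_j\mathrm{KL}(\rho_{X,j}\|\nu_j)\le D_j$.

For an atom $x$ we have $f_x\le1/\mathbb P(X=x\mid J=j)$. Lemma 4 and Minkowski's inequality now give the first bound. Next, $D_j=\mathbb E_j\langle X-\mu_j,b_j(X)\rangle\le Y_jB_j$. Hence $B_j\le(\tau Y_j+B_j)/2+\kappa$, which is the second bound. ■

The second lemma is a familiar consequence of a covariance bound in robust statistics (Steinhardt et al., 2018).

**Lemma 7** *Every center $x$ of a stable state satisfies*

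$$\gamma_j(x)\,\|\mu_j+b_j(x)-x\|^2\le s\,(1-\gamma_j(x)).$$

**Proof.** Let $u$ be a unit vector. Given $X=x$, the covariance of $1_{\{J=j\}}$ and $\langle u,A\rangle$ is $\gamma_j\langle u,\mu_j+b_j-x\rangle$. Their variances are $\gamma_j(1-\gamma_j)$ and at most $s$. Apply the Cauchy–Schwarz inequality. ■

**Theorem 8** *Let one cluster $\nu_j$ be $(\sigma,\delta)$-sub-Gaussian, and let $s>2\sigma^2$. Every stable state, with at most $K$ centers if $\delta>0$, satisfies*

$$Y_j\le R_j:=\frac{\sqrt{s(1-\alpha_j)/\alpha_j}+2\kappa}{1-2\sigma^2/s}.$$

*It gives weight at least $\alpha_j/2$ to the closed ball of radius $\sqrt2R_j$ about $\mu_j$.*

**Proof.** Integrating Lemma 7 against $\pi$ gives $\alpha_j\mathbb E_j\|\mu_j+b_j(X)-X\|^2\le1-\alpha_j$. So $Y_j\le B_j+\sqrt{(1-\alpha_j)/\alpha_j}$, and (3) gives the bound. The last claim follows from Markov's inequality and $\pi\ge\alpha_jV_j\pi$. ■

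Nothing is assumed about the other clusters. For $\delta=0$ and $s=4\sigma^2$, this is the error scale $\sigma/\sqrt{\alpha_j}$ familiar from list-decodable mean estimation (Charikar et al., 2017).

## 5. Global Optimality in the Temperature Window

### 5.1 Main Results

Let there be $k\ge2$ clusters. Put $\alpha=\min_j\alpha_j$ and $\Delta=\min_{i\ne j}\|\mu_i-\mu_j\|$. Let $r\le\min\{n,k-1\}$ be the dimension of the affine hull of the means.

**Theorem 9** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let all clusters be $\sigma$-sub-Gaussian, and let*

$$\frac{2\sigma^2}{1-\varepsilon}\le s\le\frac{(1-\varepsilon)\Delta^2}{\max\{2r,\ 1/\alpha,\ C_\varepsilon\}}. \tag{4}$$

*(i) There is exactly one stable state $\pi^*$, and it is the unique global minimizer of $F_s$.*

*(ii) It has exactly $k$ centers $x^1,\dots,x^k$, and*

$$\|x^j-\mu_j\|^2\le s\,e^{-\Delta^2/50s},\qquad \mathbb P(X\ne x^J)\le e^{-\Delta^2/50s}.$$

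*(iii) From every start, the iterates of the DA algorithm converge weakly to $\pi^*$.*

**Theorem 10** *Let all clusters be $(\sigma,\delta)$-sub-Gaussian. Assume (4), $K\ge k$ and $C_\varepsilon K\delta^2\le\alpha s$. Then a stable state with $k$ centers exists, and every stable state with at most $K$ centers satisfies*

$$\mathbb E\|X-\mu_J\|^2\le C_\varepsilon K\delta^2+s\,e^{-\Delta^2/50s}.$$

We prove the two theorems together. With $s=1$ their hypotheses give

$$\tau\le1-\varepsilon,\qquad \sigma^2\le\tfrac12,\qquad k\le1/\alpha\le\Delta^2,\qquad \Delta^2\ge C_\varepsilon,\qquad \kappa^2\le\alpha/C_\varepsilon .$$

The letter $C$ denotes constants that depend on $\varepsilon$ alone, and not on the choice of $C_\varepsilon$. We take $C_\varepsilon$ large. The notation $o(\cdot)$ refers to $C_\varepsilon\to\infty$, uniformly in the data and the state.

### 5.2 Every Cluster Is Covered

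Call cluster $j$ *covered* if $p(\mu_j)\ge e^{-R^2/2}$, where $R=\Delta/100$. Put $\eta=e^{-\Delta^2/40}$ and

$$\Phi_j=\mathbb E_j\big[\|X-\mu_j\|^2;\ \|X-\mu_j\|\ge\Delta/2\big],\qquad \Phi=\sum_j\alpha_j\Phi_j,\qquad B^2=\sum_j\alpha_jB_j^2 .$$

A covered cluster sends almost nothing to distant centers. This does not require stability.

**Lemma 11** *If cluster $j$ is covered, then $\Phi_j\le\eta+100\kappa^2$. If also $\delta=0$, then $V_j(x)\le e^{-\|x-\mu_j\|^2/8}$ whenever $\|x-\mu_j\|\ge\Delta/2$.*

**Proof.** Translate so that $\mu_j=0$. The vector $g=\nabla\Lambda(0)$ is the mean of the law $e^{-\|x\|^2/2}d\pi(x)/p(0)$. Jensen's inequality gives $e^{\|g\|^2/2}\le1/p(0)$, so $\|g\|\le R$. By convexity of $\Lambda$,

$$\phi(a,x)/p(a)\le\exp\big(\langle x-g,a\rangle-\|x\|^2/2+R^2/2\big).$$

Let $y=\|x\|\ge50R$, so that $\|x-g\|\le1.02y$. Use Definition 3 in the direction of $x-g$. The event $W\le y/10$ contributes to $V_j(x)$ at most

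$$\exp\big((1.02^2/4+0.102-0.5+0.0002)\,y^2\big)\le e^{-y^2/8}.$$

This proves the claim about $V_j$. The complementary event has probability at most $100\delta^2/y^2$. So an atom $x$ satisfies

$$\mathbb P(X=x\mid J=j)\le\pi(\{x\})\,e^{-y^2/8}+100\delta^2/y^2 .$$

In both cases, $\Phi_j\le\sup_{y\ge\Delta/2}y^2e^{-y^2/8}+100\kappa^2\le\eta+100\kappa^2$. ■

The next lemma is the central step. Theorem 8 allows biases of order $\Delta$, which would destroy the sharp constants. We control them by drawing a second label from the center. This label has only $k$ values, however many centers there are.

**Lemma 12** *In a stable state every cluster is covered.*

**Proof.** Suppose that the uncovered clusters have total weight $\beta>0$. Then $\beta\ge\alpha$.

*Step 1: some uncovered cluster has small bias.* Theorem 8 gives $\Phi_j\le Y_j^2\le C\Delta^2$ for every $j$. With Lemma 11 for the covered clusters, this yields $\Phi\le C\beta\Delta^2$.

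Given $X$, draw $J'$ with probabilities $\gamma_i(X)$, independently of $(J,A)$. Then $(J',X)$ has the law of $(J,X)$. If $J\ne J'$, one of $\mu_J,\mu_{J'}$ is at distance at least $\|\mu_J-\mu_{J'}\|/2\ge\Delta/2$ from $X$. Hence

$$\mathbb E\|\mu_J-\mu_{J'}\|^2\le8\Phi\le C\beta\Delta^2,\qquad \mathbb P(J\ne J')\le C\beta .$$

Compare the law of $J'$ given $J=j$ with the weights $1/(1+\alpha)$ at $j$ and $\alpha^2/(1+\alpha)$ elsewhere, whose sum is at most one. This gives

$$H(J'\mid J)\le\alpha+2\,\mathbb P(J\ne J')\log(1/\alpha)\le C\beta\log\Delta .$$

The law of $A$ given $J=j$ and $J'=i$ has density at most $1/\mathbb P(J'=i\mid J=j)$ with respect to $\nu_j$. By Lemma 4,

$$\big(\mathbb E\|\mathbb E[Z\mid J,J']\|^2\big)^{1/2}\le\sigma\sqrt{2H(J'\mid J)}+\delta\sqrt k. \tag{5}$$

The right side is at most $C\sqrt{\beta\log\Delta}$. Since $\mathbb E[Z\mid J]=0$, the Cauchy–Schwarz inequality gives

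$$\mathbb E\langle\mu_{J'},Z\rangle=\mathbb E\langle\mu_{J'}-\mu_J,Z\rangle\le C\beta\Delta\sqrt{\log\Delta}.$$

The centroid condition reads $X=\mathbb E[\mu_J\mid X]+\mathbb E[Z\mid X]$. Therefore

$$\sum_j\alpha_jD_j=\mathbb E\langle\mu_{J'},Z\rangle+\mathbb E\|\mathbb E[Z\mid X]\|^2\le C\beta\Delta\sqrt{\log\Delta}+B^2 .$$

By (3), $B_j^2\le(1+\varepsilon)\tau D_j+C\kappa^2\le(1-\varepsilon^2)D_j+C\kappa^2$. Averaging over $j$ and rearranging,

$$B^2\le C\beta\Delta\sqrt{\log\Delta}.$$

The uncovered clusters have weight $\beta$, so one of them, say $j$, satisfies

$$B_j^2+B^2\le C\Delta\sqrt{\log\Delta}. \tag{6}$$

*Step 2: this cluster has nearby centers.* Put $h=\Delta^{2/3}$, $L=10^6$ and $\bar b(x)^2=\sum_i\gamma_i(x)\|b_i(x)\|^2$, so that $\int\bar b^2d\pi=B^2$. Let $\Omega$ be the set of centers $x$ such that

$$V_j(x)\ge1-\varepsilon/2,\qquad \|b_j(x)\|\le h,\qquad\text{and either } V_j(x)\ge L\text{ or }\bar b(x)\le h .$$

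Under the law $V_j\pi$, these three conditions fail with probability at most $1-\varepsilon/2$, $B_j^2/h^2$ and $LB^2/h^2$, respectively. By (6) the last two are $o(1)$. Since $\pi\ge\alpha_jV_j\pi$, we obtain $\pi(\Omega)\ge\alpha\varepsilon/4$.

We claim that every $x\in\Omega$ is within $\Delta/200$ of $\mu_j$. Lemma 7 and $1/\alpha\le(1-\varepsilon)\Delta^2$ give

$$\|x-\mu_j\|\le h+\Delta\sqrt{(1-\varepsilon)/V_j(x)}. \tag{7}$$

This settles the case $V_j(x)\ge L$, so assume $\bar b(x)\le h$.

Let $\Pi$ be the orthogonal projection onto the span of the differences of the means. Since $\Sigma(x)\preceq I$, we have $\sum_i\gamma_i\|\Pi(\mu_i+b_i-x)\|^2\le r$. Let $d$ be a label with the largest share in $x$. Then

$$(\sqrt r+h)^2\ge\sum_i\gamma_i\|\Pi(\mu_i-x)\|^2\ge\frac12\sum_{i,i'}\gamma_i\gamma_{i'}\|\mu_i-\mu_{i'}\|^2\ge\frac{\Delta^2}2(1-\gamma_d).$$

Because $2r\le(1-\varepsilon)\Delta^2$, it follows that $\gamma_d\ge\varepsilon/2$. By Lemma 7 and $\gamma_d\|b_d\|^2\le h^2$,

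$$\|x-\mu_d\|\le(h+1)\sqrt{2/\varepsilon}=o(\Delta).$$

Together with (7), this gives

$$\|\mu_j-\mu_d\|\le\Delta\sqrt{\frac{1-\varepsilon}{1-\varepsilon/2}}+o(\Delta)<\Delta .$$

Thus $d=j$, and the claim follows.

Consequently $p(\mu_j)\ge(\varepsilon/4)\Delta^{-2}e^{-R^2/8}\ge e^{-R^2/2}$. So cluster $j$ is covered, a contradiction. ■

### 5.3 Proofs of the Main Results

Let $\pi$ be stable and put $Y^2=\mathbb E\|X-\mu_J\|^2$. Lemmas 11 and 12 give $\Phi\le\eta+100\kappa^2$. The open balls $U_j$ of radius $\Delta/2$ about the means are disjoint. So, by Lemma 7,

$$\mathbb E\big[\|X-\mu_J-b_J(X)\|^2;\ X\in U_J\big]\le\sum_j\int_{U_j}(1-\gamma_j)\,d\pi\le\mathbb P(X\notin U_J)\le\Phi .$$

Hence $Y\le B+2\sqrt\Phi$. By (3), $B\le\tau Y+2\kappa$. Since $\tau\le1-\varepsilon$, we conclude that

$$Y^2\le C(\eta+\kappa^2). \tag{8}$$

**Proof of Theorem 9.** Let $\pi$ be any stable state; one exists by Proposition 5. Here $\kappa=0$, so (8) gives $Y_j^2\le C\eta/\alpha\le e^{-\Delta^2/50}$. In particular, there is a center $x^j$ within $Y_j$ of $\mu_j$.

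We first bound $V$ everywhere. Translate so that $\mu_j=0$, and let $v=\mathbb E_jX$, so that $\|v\|\le Y_j$. From $\pi\ge\alpha_jV_j\pi$ and Jensen's inequality,

$$p(a)\ge\alpha_j\exp\big(-\|a\|^2/2+\langle v,a\rangle-Y_j^2/2\big).$$

Sub-Gaussianity with $\sigma^2\le1/2$ then gives

$$\alpha_jV_j(x)\le\exp\big(\|x-v\|^2/4-\|x\|^2/2+Y_j^2/2\big)\le\exp\big(-\|x\|^2/5+2Y_j^2\big).$$

Use this for the mean nearest to $x$, and Lemma 11 for the others. Uniformly in $x$,

$$V(x)\le\exp\big(-\min_j\|x-\mu_j\|^2/5\big)+o(1). \tag{9}$$

Now suppose that $V(x)\ge1$. By (9), $x$ is within $o(1)$ of some $\mu_j$, and hence of $x^j$. Let $y$ lie on the segment from $x^j$ to $x$. The function $\log V$ and its gradient vanish at $x^j$, and its Hessian is at least $-I$ by (2). So $V(y)\ge1-o(1)$.

For a unit vector $u$, the inequality $t^2\le e^t+e^{-t}-2$ and (9) give

$$\int\langle u,a-y\rangle^2d\rho_y\le e^{1/2}\,\frac{V(y+u)+V(y-u)}{V(y)}-2\le2e^{0.3}-2+o(1)<1 .$$

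By (2), $\log V$ is strictly concave on the segment. This forces $x=x^j$.

Thus $V<1$ except at $x^1,\dots,x^k$. These are all the centers of $\pi$, and $\pi$ is a global minimizer by Lemma 2. Moreover $\mathbb P(X\ne x^j\mid J=j)\le\Phi_j\le\eta$, which completes (ii).

Let $\pi'$ be another minimizer. By Lemma 2 it is carried by the same $k$ points, and $\int(p'/p-1)\,d\nu_j=0$ for every $j$. In terms of the weights,

$$\sum_l\mathbb P(X=x^l\mid J=j)\,(\pi'_l/\pi_l-1)=0,\qquad j=1,\dots,k .$$

The matrix of this system is strictly diagonally dominant, so $\pi'=\pi$. Every stable state is a minimizer, which proves (i). Part (iii) follows from Proposition 5. ■

**Proof of Theorem 10.** The estimate follows from (8). For existence, consider the compact convex set of $k$-center configurations with $\|x^j-\mu_j\|\le1$ and weights at least $\alpha/2$. In each of them all clusters are covered. By Lemma 11, $\Phi=o(\alpha)$, and the event $\mathcal M=\{X\ne x^J\}$ has probability at most $4\Phi/\Delta^2=o(\alpha^2)$.

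For a unit vector $u$, Definition 3 and the Cauchy–Schwarz inequality give

$$\mathbb E[\langle u,Z\rangle^2;\mathcal M]\le2\delta^2+C\sqrt{\mathbb P(\mathcal M)}=o(\alpha).$$

Also $\mathbb E[\|\mu_J-\mu_j\|^2;\ X=x^j]\le4\Phi$. The symmetric difference of $\{X=x^j\}$ and $\{J=j\}$ lies in $\mathcal M$. It therefore contributes $o(\alpha)$ to the absolute moments of $\langle u,A-\mu_j\rangle$ of orders zero and two, and hence of order one.

So the updated weight is $\alpha_j+o(\alpha)$, the updated center is within $o(1)$ of $\mu_j$, and $\Sigma(x^j)\preceq((\sigma+\delta)^2+o(1))I\preceq I$. The update without splitting maps our set continuously into itself. By Brouwer's theorem it has a fixed point, which is stable. ■

### 5.4 The Nonsmooth Problem and Finite Samples

**Corollary 13** *In Theorem 9, let all weights equal $1/k$. Then $F(x^1,\dots,x^k)\le\inf F+s\,e^{-\Delta^2/60s}$.*

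**Proof.** Since $X\sim\pi^*$, the definition of $X$ gives

$$F_s(\pi^*)=\tfrac12\mathbb E\|A-X\|^2+I(A;X)\ge F(x^1,\dots,x^k)+\log k-H(J\mid X).$$

Uniform weights on arbitrary $k$ centers show that $F_s(\pi^*)\le\inf F+\log k$. Finally, Fano's inequality, Theorem 9(ii) and $k\le\Delta^2$ give $H(J\mid X)\le e^{-\Delta^2/60}$. ■

Theorem 9 applies to a finite data set with the $\sigma$ of its empirical clusters. In high dimension this can far exceed the $\sigma$ of the underlying distribution. Bounding the number of centers restores the original window.

**Corollary 14** *There is $C'_\varepsilon$ with the following property. Let the clusters be $\sigma$-sub-Gaussian, and let (4) hold with $\min\{n,k-1\}$ and $C'_\varepsilon$ in place of $r$ and $C_\varepsilon$. For $K\ge k$ and $t\ge1$, draw*

$$m\ge C'_\varepsilon K^2\alpha^{-3}(n+t)\log^2(K/\alpha)$$

*independent points, and put $\omega=\sqrt{(n+t)/(\alpha m)}$. With probability at least $1-4ke^{-t}$, the sample has a stable state with $k$ centers, and each of its stable states with at most $K$ centers satisfies*

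$$\mathbb E\|X-\mu_J\|^2\le C'_\varepsilon K\sigma^2\omega\log(1/\omega)+2s\,e^{-\Delta^2/60s}.$$

*Here $A$ is a uniformly chosen sample point and $J$ is its true label.*

The proof is in the appendix.

## 6. Sharpness and Relations with the Gaussian Likelihood

### 6.1 The Constants Cannot Be Improved

**Proposition 15** *Let $0<\varepsilon<1/2$. In each of the following cases, some finite data set has a stable state that does not minimize $F_s$:*

*(i) $2\sigma^2\le(1+2\varepsilon)s$, with equal weights and any prescribed $k$ and $\Delta$;*

*(ii) $\sigma=0$, $r\ge3$, $\alpha=1/(r+1)$ and $\Delta^2=2(r+1)s$;*

*(iii) $\sigma=0$, $r=1$, $\alpha\le1/10$ and $\Delta^2=s/\alpha$.*

*Moreover, for each $k\ge2$ there is a finite data set with $k$ clusters of equal weight and $\Delta^2\ge4(1-\varepsilon)k\sigma^2$ such that, at every temperature, some stable state does not have exactly $k$ centers.*

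**Proof.** For (ii), take the vertices of a regular simplex with side $\Delta$. Their covariance is $s$ times a projection of rank $r$, so a single center at the mean is stable. Its value is $rs/2$, whereas $F_s(\nu)\le s\log(r+1)$.

For (iii), take two points with weights $\alpha$ and $1-\alpha$. A single center at the mean is again stable, with value $(1-\alpha)s/2$. This exceeds $s$ times the binary entropy of $\alpha$, which bounds $F_s(\nu)$.

For (i), let $N$ be large, and let $\nu'$ be uniform on the points $a^i=\varrho\,(e_i-\mathbf 1/N)\in\mathbb R^N$. Put $\psi(t)=t\log t-t+1$. The ratio $\psi(t)/(t-1)^2$ is decreasing, so on $[0,N]$ it is at least $(\log N-1)/N$. For any probability vector $q$,

$$\mathrm{KL}(q\|\nu')=\frac1N\sum_i\psi(Nq_i)\ge(\log N-1)\,\|q-\mathbf 1/N\|^2 .$$

The mean under $q$ is $\varrho(q-\mathbf 1/N)$. By the variational formula for relative entropy, $\nu'$ is $\sigma$-sub-Gaussian with $2\sigma^2=\varrho^2/(\log N-1)$.

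Let $s\le s_0:=\varrho^2/((1+\varepsilon)\log N)$ and $\ell=\varrho^2/s$. Put equal weights on the centers $ta^i$. By symmetry $V=1$ at each of them, and the centroid condition is

$$t=g(t):=1-N/(e^{t\ell}+N-1).$$

For $t\ge t_0=(1+\varepsilon/2)/(1+\varepsilon)$ we have $Ne^{-t\ell}\le e^{-\varepsilon\ell/4}$. Hence $g(t_0)>t_0$ and $g(1)<1$, so there is a solution in $(t_0,1)$. Each soft cluster then has total variance at most $2\ell e^{-\varepsilon\ell/4}s<s$. This gives a stable state $\pi'$ with $N$ centers.

At $s=s_0$ we have $2\sigma^2\le(1+2\varepsilon)s<2s$. A single center at the origin then has $V(x)<1$ for $x\ne0$. By Lemma 2, $\pi'$ is not optimal.

Now let $\nu''$ be uniform on a regular simplex with $k$ vertices and side $\Delta$, and put $\nu=\nu'\otimes\nu''$. For product states, $V$ and $\rho_x$ factorize and $F_s$ is additive. So the product of $\pi'$ with any stable state for $\nu''$ proves (i).

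For the last assertion, take $N>k$ and $\Delta^2=2ks_0$, which is at least $4(1-\varepsilon)k\sigma^2$ for large $N$. When $s\le s_0$, the product state has at least $N$ centers. When $s\ge s_0$, the covariance of $\nu$ is at most $sI$, so a single center is stable. ■

### 6.2 Gaussian Clusters

For clusters $N(\mu_j,\sigma^2I)$ and $s=\sigma^2$, minimizing $F_s$ is maximum likelihood estimation. In this case stable states remain informative well below separation $\sigma\sqrt k$.

**Theorem 16** *Let $\nu_j=N(\mu_j,\sigma^2I)$ for $j=1,\dots,k$, with arbitrary means and weights, and let $s=\sigma^2$. Every stable state satisfies*

$$\mathbb E\big\|\mathbb E[X\mid A]-\mu_J\big\|^2\le\sigma^2\max\big\{16\log k,\ 4r^{2/3}(\log k)^{1/3}\big\}.$$

**Proof.** Take $s=\sigma=1$. Put $\xi=\mathbb E[X\mid A]=\nabla\Lambda(A)$ and $\bar\mu=\mathbb E[\mu_J\mid X]$. Let $U=\mathbb E\|\mu_J-\bar\mu\|^2$ and $Q=\mathbb E\langle\bar\mu,Z\rangle$.

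Given $(X,J)$, the gradient of the log-density of $A$ is $X-A+\mu_J-\xi$. The density has Gaussian decay, and $\|\xi-A\|^2\le-2\log p(A)$ by Jensen's inequality. In view of (1), we may integrate by parts. Averaging the result over $J$ and using stability,

$$\mathbb E[\xi\mid X]=\bar\mu,\qquad \mathbb E\big[(\mu_J-\xi)(A-X)^{\mathsf T}\mid X\big]=\Sigma(X)-I\preceq0. \tag{10}$$

By the first identity, and the conditional independence of $X$ and $J$ given $A$,

$$\mathbb E\|\xi\|^2=\mathbb E\langle\xi,\mu_J\rangle=\mathbb E\langle\bar\mu,X\rangle=\mathbb E\|\bar\mu\|^2+Q .$$

Hence $\mathbb E\|\xi-\bar\mu\|^2=Q$ and $\mathbb E\|\xi-\mu_J\|^2=U-Q\le U$.

Take the trace of the second relation in (10) against the projection $\Pi$ of Lemma 12. This gives

$$U-Q=\mathbb E\langle\mu_J-\bar\mu,A-X\rangle\le\mathbb E\langle\xi-\bar\mu,\Pi(A-X)\rangle\le\sqrt{rQ}.$$

Finally, draw $J'$ as in Lemma 12. Inequality (5) used no separation, and $\mathbb E\|\mu_J-\mu_{J'}\|^2=2U$. So $Q=\mathbb E\langle\mu_{J'}-\mu_J,Z\rangle\le2\sqrt{U\log k}$. If $U>16\log k$, then $Q\le U/2$, and hence $U/2\le\sqrt{2r}\,(U\log k)^{1/4}$. This rearranges to the stated bound. ■

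### 6.3 Discussion

Purpose-built algorithms cluster at separation of order $\sigma/\sqrt\alpha$ under covariance bounds alone (Diakonikolas et al., 2022). Spectral and sum-of-squares methods reach smaller separations for Gaussian clusters (Vempala and Wang, 2004; Hopkins and Li, 2018). We do not improve those algorithmic thresholds. Our results describe all the stable states of the classical smoothed objective, without any condition on how they were reached.

## 7. Concluding Remarks

For separated sub-Gaussian clusters, a suitable temperature does remove the bad stopping points of DA. The two ends of the window have different causes. Below $2\sigma^2$, several centers can sustain one another inside a single cluster. Above $\Delta^2/\max\{2r,1/\alpha\}$, several clusters can share a single center.

Three questions remain. The first is whether DA can reach the optimum with polynomially many centers, since our iteration may double their number at each step. The second is the smallest admissible $C_\varepsilon$, which is very large in our proof. The third is to find the corresponding window for the other nonlinear means and distance-like functions of Teboulle's framework.

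## Appendix A. Proof of Corollary 14

By Chernoff's bound, cluster $j$ receives at least $(1-\varepsilon/4)\alpha_jm$ points, except with probability $e^{-t}$. Condition on the labels. Outside a further event of probability $3e^{-t}$, two standard estimates hold for this cluster (Vershynin, 2018, Chapters 4 and 8):

- The empirical and true probabilities of all half-spaces differ by at most $C\omega$.
- The empirical and true second-moment matrices about $\mu_j$ differ by at most $C\sigma^2\omega$ in operator norm.

Fix a unit vector $u$. Let $G$ and $\hat G$ have the true and empirical laws of $\langle u,A-\mu_j\rangle$, coupled monotonically. Let $S(y)$ be $\mathbb P(G>y)$ for $y>0$ and $\mathbb P(G\le y)$ for $y<0$, and define $\hat S$ likewise. For real numbers, $(y-z)^2\le2\,\big|\,y|y|-z|z|\,\big|$. Therefore

$$\mathbb E(\hat G-G)^2\le4\int|y|\,|S-\hat S|\,dy=8\int|y|\,(S-\hat S)_+\,dy+2(\mathbb E\hat G^2-\mathbb EG^2).$$

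Since $(S-\hat S)_+\le\min\{C\omega,e^{-y^2/2\sigma^2}\}$, this is at most $\delta^2:=C\sigma^2\omega\log(1/\omega)$. Centering $\hat G-G$ does not increase its second moment. So the empirical cluster is $(\sigma,\delta)$-sub-Gaussian, and its mean is within $\delta$ of $\mu_j$.

Take a union bound over the clusters. For large $C'_\varepsilon$, the sample satisfies the hypotheses of Theorem 10 with $\varepsilon/2$ in place of $\varepsilon$, and its squared separation is at least $5\Delta^2/6$. That theorem and the triangle inequality complete the proof. ■
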